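\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Ot}{\tilde O}

\title{Paying for each lesson once:\\ non-stationary $\X$-armed bandits with recurring optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an $\X$-armed bandit whose mean reward lies in a Mat\'ern class of smoothness $\alpha$ in dimension $d$ and changes abruptly. The $T$ rounds split into $K$ stationary periods of unknown lengths $T_i$. The customary benchmark is an oracle that restarts an optimal algorithm at every change and pays $\sum_iT_i^p$, where $p=(\alpha+d)/(2\alpha+d)$. We give a strategy that always matches this benchmark up to logarithms, with no condition on the size or spacing of the changes, and that can beat it by a polynomial factor when good actions recur. If $m$ points contain a maximizer of every period, its regret is
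$\Ot(\min\{K^{1-p}T^p,\ m^{1-p}T^p+\sqrt{mKT}\})$.
The reward functions may all be different, and the strategy knows neither $m$ nor $K$. A lower bound shows that the rate is minimax optimal up to logarithms for all $2\le m\le K\le T$.
\end{abstract}

\section{Introduction}
In an $\X$-armed bandit problem an agent repeatedly picks a point of a continuous set and observes a noisy reward \citep{bubeck,srinivas}. In applications such as pricing or advertising the reward function changes from time to time. Often the new best action is close to one that was best before: a season returns, or a competitor repeats a campaign. Searching a continuum is expensive, so the agent should not have to repeat the search after every change.

The piecewise-stationary problem with Mat\'ern rewards was posed by Avanesov \cite{avanesov}, who combined GP-UCB with a change-point detector. His bound requires large, well-separated changes and inherits the suboptimal exponent of GP-UCB. Hong, Li and Tewari \cite{hong} obtained regret $\Ot(\sqrt{\gamma_TKT})$ without such conditions, where $\gamma_T$ is the information gain. Gerogiannis et al.\ \cite{dal} reach the same order by change detection when the changes are separated. Lower bounds, and optimal rates under a known variation budget, appear in \citep{cai,takeno}. For Lipschitz rewards, Nguyen, Gaucher and Vernade \cite{nguyen} match the restarting oracle while counting only significant shifts. These guarantees do not exploit the return of an earlier optimum.

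Recurrence is well understood with full feedback \citep{bousquet}, and has been studied for bandits with sparse losses \citep{zheng}. The work closest to our question is that of Azizi et al.\ \cite{azizi}, who consider $A$ arms of which a given number $m$ are ever optimal. They obtain regret $\Ot(\sqrt{m(K+A)T})$ when the change-points are known and the optimal arms can be identified within each period, and weaker rates otherwise.

Formally, let $\X\subset\R^d$ be compact with non-empty interior.\footnote{This covers the convex compact sets of \cite{avanesov}: a convex set with empty interior can be viewed inside its affine hull, which only lowers $d$.} Change-points $0=\tau_0<\dots<\tau_K=T$ and functions $f_1,\dots,f_K:\X\to\R$ are fixed in advance and hidden from the agent. Put $T_i=\tau_i-\tau_{i-1}$, and $\varkappa(t)=i$ for $\tau_{i-1}<t\le\tau_i$. In round $t$ the agent plays $X_t\in\X$ and sees $y_t=f_{\varkappa(t)}(X_t)+\varepsilon_t$, where the noise is i.i.d.\ and centered. The regret is
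\[
R_T=\sum_{t=1}^T\Big(\max_\X f_{\varkappa(t)}-f_{\varkappa(t)}(X_t)\Big).
\]
Throughout, $\alpha$ is the Mat\'ern smoothness, $p=\frac{\alpha+d}{2\alpha+d}$, and $\Ot$ hides constants and powers of $\log T$. Our results are the following.
\begin{itemize}
\item One strategy has regret $\Ot(\sum_iT_i^p)$ for every $\alpha>0$ and every pattern of changes.
\item The same strategy obeys a second bound, governed by the covering numbers of the set of maximizers. With $m$ distinct maximizers it reads $\Ot(m^{1-p}T^p+\sqrt{mKT})$. The nonparametric price is thus paid per maximizer, and the price of the changes has dimension-free exponents.
\item Neither the changes nor the covering numbers need to be known, and nothing is assumed about gaps or identifiability.
\item The resulting rate in $(T,K,m)$ is minimax optimal up to logarithms.
\end{itemize}
Section~\ref{secstrat} describes the strategy. Section~\ref{secth} states the guarantees and compares them with earlier ones, and Section~\ref{secfut} lists open questions. The proofs are in the appendices.

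\section{The proposed strategy}\label{secstrat}
The strategy holds one action, the \emph{incumbent}, and challenges it at random times. We first describe how to optimize over a small cell, then a single challenge, and finally how the strategy learns where and how often to challenge. Rewards are measured in units in which $|f_i|\le1/2$ and the noise is $1$-sub-Gaussian.

\subsection{Background: local polynomial search}\label{secsearch}
This sub-section adapts known tools: local polynomial models \citep{liu,shekhar}, barycentric spanners \citep{awerbuch} and phased elimination \citep{lattimore}. Let $\nu$ be the dimension of the space of polynomials of degree at most $\lfloor\alpha\rfloor$ on $\R^d$, and put
\[
\lambda=\lceil32\nu^2\log T\rceil,\qquad L=32\nu\lambda,\qquad J=\lceil(1-p)\log_2T\rceil,\qquad\delta_j=2^{-j}.
\]
The \emph{cells of level $j\ge1$} are the non-empty intersections of $\X$ with the closed cubes of a grid of side $c_0\delta_j^{1/\alpha}$. The constant $c_0\le1$ depends only on the kernel and $d$, and is fixed in Appendix~\ref{appsearch}. The number $N_j$ of these cells satisfies
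\begin{equation}\label{scales}
N_j\asymp\delta_j^{-d/\alpha},\qquad\text{and we have}\quad\delta_J\asymp T^{p-1},\quad N_J\asymp T^{2p-1}.
\end{equation}

Given a non-empty compact set $A$, take a basis of the restrictions of these polynomials to $A$. The \emph{nodes} of $A$ are points of $A$, one per basis element, that maximize the absolute determinant of the evaluation matrix. There are at most $\nu$ of them. By Cramer's rule their Lagrange functions are bounded by $1$ on $A$. All ties are broken measurably.

The routine $\mathrm{Search}(Q,j)$ starts from $A_1=Q$. For $l=1,\dots,j+1$ it plays each node of $A_l$ for $\lambda4^l$ times in a row, interpolates the average rewards by a polynomial $\mu_l$, and sets
\[
A_{l+1}=\{x\in A_l:\mu_l(x)\ge\max\nolimits_{A_l}\mu_l-2\delta_l\}.
\]
It returns a maximizer of $\mu_{j+1}$ on $A_{j+1}$.

\subsection{Challenge procedure}
The strategy runs $P=O(\log^3T)$ \emph{threads}. Rounds are grouped into \emph{steps} of $P+1$ rounds. The first round of a step plays the incumbent, and each thread owns one fixed position among the others. A thread with nothing to do is \emph{idle} and plays the incumbent. The incumbent is replaced only between steps.

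Each thread has a level $j\le J$ and a \emph{reach} $r\in\mathbb N$. Put
\[
n_j=L4^j,\qquad b_j=n_j\delta_j,\qquad W=3rn_j.
\]
Starting from the first step, the thread divides time into \emph{slots} of $n_j$ steps and \emph{windows} of $W$ steps. While it works on a task in a slot, it tracks the sum $D$, over the steps of that slot so far, of its own reward minus the reward of the first round. If $D<-2b_j$, it \emph{abandons} the task and idles for the rest of the slot.

A \emph{duel} for a point $z$ consists in playing $z$ throughout a slot. It is \emph{won with margin $v$} if it is not abandoned, the incumbent is not replaced between two steps of the slot, and $D\ge vb_j$ at the end. Algorithm~\ref{challenge} tries up to $r$ cells and then confirms the first promising point over a third of the window.

\begin{algorithm}[ht]
\caption{Challenge}\label{challenge}
\KwData{Level $j$, reach $r$, a rule for choosing cells, a window of $3r$ slots}
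\KwResult{Success with a pair $(Q,z)$, or failure, reported when the window ends}
\For{$i=1,\dots,r$}{
Choose a cell $Q$ of level $j$ and run $\mathrm{Search}(Q,j)$ in slot $2i-1$\;
If it returns a point $z$, hold a duel for $z$ in slot $2i$\;
\If{this duel is won with margin $5$ (the trial of $Q$ ``passes'')}{
Hold a duel for $z$ in each of the last $r$ slots\;
\Return success if all are won with margin $2$, and failure otherwise\;}}
\Return failure\;
\end{algorithm}

\subsection{RECALL algorithm}
At the start of each of its windows, a thread makes the window \emph{active} with some probability $q$. It runs Algorithm~\ref{challenge} in active windows and idles in the others. Every level $j\le J$ has the following threads.

\emph{Learners.} There is one learner for each pair of powers of two $r\in[1,2N_j)$ and $s\in(1/(2N_j),1]$. It is a \emph{scout} if $s=1$ and an \emph{auditor} if $s<1$. Learners work in \emph{epochs}, during which a common rate $\rho$ is fixed, and they use $q=\min\{1,\rho/\delta_j\}$. When an epoch opens, each learner draws a \emph{pool} that contains every cell of level $j$ independently with probability $s$. It gives these cells weight $w(Q)=1$ and sets its \emph{account} to zero. With $M$ the size of the pool, it draws the cells for its trials independently from
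\[
\pi(Q)=\frac{w(Q)}{2\sum_{Q'}w(Q')}+\frac1{2M}.
\]
A learner with an empty pool idles.

\emph{Sweepers.} There is one sweeper. It has reach $N_j$ and tries all cells in a fixed order. It uses $q=(W/(a+W))^p$, where the \emph{age} $a$ counts the steps since any sweeper last succeeded.

\begin{algorithm}[ht]
\caption{RECALL}\label{recall}
Pick any incumbent, set $a\leftarrow1$ and $\rho\leftarrow\delta_J$, and open an epoch\;
\For{each step}{
Each thread whose window begins now activates it with probability $q$\;
Play the incumbent and then one action for each thread\;
\For{each learner that reports success with $(Q,z)$}{
$w(Q)\leftarrow w(Q)\big(1+\frac1{2M\pi(Q)}\big)$, and add $\delta_jW/q$ to its account\;}
If some scouts or sweepers report success, take one of smallest level and make its point $z$ the incumbent\;
Set $a\leftarrow1$ if a sweeper reports success, and $a\leftarrow a+1$ otherwise\;
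If some account exceeds $L^3\rho T$, drop the running challenges of all learners, double $\rho$, and open a new epoch\;}
\end{algorithm}

An account is evidence of regret that the incumbent has really suffered, so $\rho$ rises only when more exploration is affordable. The difficulty is that at a low rate the scouts learn too slowly to produce this evidence. Auditors resolve it. An auditor sees only a fraction $s$ of the regret. However, it has $s$ times as many cells to examine and $s$ times as many optima to find, so its learning cost shrinks by a factor $s^2$. Auditors never replace the incumbent, which keeps their pools independent of the regret they measure.

\begin{remark}
Randomly timed tests at many scales come from \citep{auer19,wei}. The weight update is a variant of Exp3 \citep{auer02}. Using a bandit algorithm to cover a sequence of tasks greedily goes back to \citep{streeter}, and is applied to recurring optimal arms in \citep{azizi}. Zhang \cite{mzhang} also doubles a rate once auxiliary routines have shown enough improvement over a main learner. To our knowledge, auditing on random pools is new.
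\end{remark}

\section{Theoretical analysis of RECALL}\label{secth}
We assume sub-Gaussian noise: $\E e^{x\varepsilon_t}\le e^{\g^2x^2/2}$ for all real $x$. Let $k$ be a Mat\'ern kernel with smoothness $\alpha>0$, any lengthscale, and $k(x,x)=1$. We assume $\|f_i\|_k\le F$ in the norm of its reproducing kernel Hilbert space. The bounds $F$ and $\g$ are known. After dividing the rewards by a constant we have $F\le1/2$ and $\g\le1$, and hence $|f_i|\le1/2$.

To measure recurrence, let $m_j$ be the smallest number of cells of level $j$ whose union contains, for every $i$, a point $x$ with $f_i(x)\ge\max_\X f_i-\delta_j$. Always $1\le m_j\le\min\{K,N_j\}$. Define
\[
\Phi=\max_{j\ge1}\ \min\Big\{T\delta_j,\ \sqrt{m_j(K+N_j)T}\Big\}.
\]

\begin{theorem}\label{main}
There is a constant $C$, depending only on $k$ and $\X$, such that the following holds for all $T\ge2$ and all environments as above. With probability at least $1-1/T$, Algorithm~\ref{recall} has
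\[
R_T\le C(1+\log T)^C\,\min\Big\{\sum_{i=1}^KT_i^p,\ \Phi\Big\}.
\]
The same bound holds for $\E R_T$.
\end{theorem}

\begin{corollary}\label{cor}
Let a set $Z\subset\X$, unknown to the agent, contain a maximizer of every $f_i$.
\begin{enumerate}
\item[(i)] If $|Z|\le m$, then
\begin{equation}\label{rate}
\E R_T=\Ot\Big(\min\big\{K^{1-p}T^p,\ m^{1-p}T^p+\sqrt{mKT}\big\}\Big).
\end{equation}
\item[(ii)] If $Z$ can be covered by $O(h^{-d'})$ balls of radius $h$ for every $h\le1$, then
\[
\E R_T=\Ot\Big(K^{\frac{\alpha}{2\alpha+d'}}T^{\frac{\alpha+d'}{2\alpha+d'}}+T^{\frac{\alpha+d+d'}{2\alpha+d+d'}}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{theorem}\label{lower}
Let the noise be $\mathcal N(0,\g^2)$, with $F,\g>0$, and let $2\le m\le K\le T$. For every strategy, even one that is told $m$ and the change-points, there is an environment with at most $K$ periods and at most $m$ distinct functions in which
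\[
\E R_T\ge c\min\big\{K^{1-p}T^p,\ m^{1-p}T^p+\sqrt{mKT}\big\}.
\]
Here $c>0$ depends only on $k$, $\X$, $F$ and $\g$.
\end{theorem}

The upper bounds are proved in Appendices~\ref{appmain}--\ref{appsearch} and the lower bound in Appendix~\ref{applower}. We now compare them with earlier results.

The main theorem of \cite{avanesov} bounds the expected regret by a multiple of
\[
\Delta^{-2-\frac2{2\alpha+d}}\sum_iT_i^{\frac12+\frac{d(d+1)}{2\alpha+d(d+1)}}\log^3T,
\]
where $\Delta$ is the smallest $\mathcal L_2$ size of a change. It requires $\alpha>1$ and periods much longer than $\sqrt{\max_iT_i}$. The first term of the minimum in Theorem~\ref{main} removes $\Delta$ and both requirements. It also lowers the exponent to $p=\frac12+\frac{d}{2(2\alpha+d)}$, which is optimal already for $K=1$ \citep{scarlett}. Since $\gamma_T=\Ot(T^{2p-1})$ \citep{vakili}, the bounds of \cite{hong,dal} are $\Ot(\sqrt K\,T^p)$. Even without recurrence, \eqref{rate} is smaller by the factor $K^{p-1/2}$.

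The second term goes below the restarting oracle. If $m$ is bounded, as many as $T^{d/(2\alpha+d)}$ changes leave the regret at the stationary order $\Ot(T^p)$. For instance, take $\alpha=5/2$, $d=5$, bounded $m$, and $\sqrt T$ periods of equal length. The bounds of \cite{avanesov,hong,dal} are then at least linear in $T$. The restarting oracle guarantees $T^{7/8}$, and RECALL guarantees $\Ot(T^{3/4})$. Part~(ii) of the corollary shows that exact repetition is unnecessary: the term involving $K$ depends on the dimension of the set of maximizers instead of $d$.

\begin{remark}
The argument also covers bandits with $A\le T$ arms, of which $m$ are ever optimal. Take single arms as cells, so that Search is trivial. Omit the sweepers, choose $\delta_J\asymp\sqrt{A/T}$, and read $\sqrt{AT}$ for $T^p$ in Appendices~\ref{appmain}--\ref{applearn}. This gives regret $\Ot(\sqrt{m(K+A)T})$. It is the rate of \cite{azizi}, now without identifiability and without knowledge of $m$ or the change-points.
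\end{remark}

\begin{remark}
The power of the logarithm is larger than in \cite{avanesov} and has not been optimized. We make no claim about practical performance. The case $m=1$ is excluded from Theorem~\ref{lower} because adversarial kernel bandit algorithms then achieve $\Ot(T^p)$ for any $K$ \citep{iwazaki,yzhang}.
\end{remark}

\section{Future work}\label{secfut}
We have determined, up to logarithms, how the minimax regret depends on the number of changes and the number of optima, and shown that neither has to be known. Several questions remain.
\begin{itemize}
\item Can the logarithmic factors be removed?
\item Can $K$ be replaced by the number of significant shifts in the sense of \cite{nguyen}?
\item Does \eqref{rate} hold for arbitrary oblivious rewards, against a comparator that switches $K$ times among $m$ actions?
\end{itemize}

\appendix
\section{Proof of Theorem \ref{main}}\label{appmain}
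Constants $C,c$ depend only on $k$ and $\X$ and may change between lines. We assume that $T$ exceeds such a constant, since otherwise $R_T\le T$ suffices. In particular, $L$ is large, $J\le L$, and $1+\log N_j\le L$ for $j\le J$.

From now on $t$ indexes complete steps. A step is \emph{mixed} if it meets more than one period, and \emph{pure} otherwise. There are fewer than $K$ mixed steps. In a pure step of period $i$ with incumbent $\hat x$, let $g_t=\max_\X f_i-f_i(\hat x)\in[0,1]$. In a mixed step let $g_t=1$. Write $G(H)=\sum_{t\in H}g_t$, and let $G$ be the sum over all steps. Let $q_I$ be the activation probability of a window $I$, and put $\Theta=\sum_iT_i^p$. Taking $j=J$ and $j=1$ in the definition of $\Phi$ shows that
\begin{equation}\label{floor}
T^p+K\le C\min\{\Theta,\Phi\}.
\end{equation}

\begin{lemma}\label{mainlemma}
With probability at least $1-1/T$,
\[
R_T=\Ot(G+T^p),\qquad G=\Ot(\Phi),\qquad G=\Ot(\Theta).
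\]
\end{lemma}
\begin{proof}
Work on the event \eqref{noise} and the events of Lemmas~\ref{sampling} and~\ref{audit}. Together they fail with probability at most $4T^{-2}$. The two bounds on $G$ are in Lemmas~\ref{learners} and~\ref{sweepers}.

The \emph{shortfall} of a non-idle thread in a step is the mean reward of the first round minus the mean reward of its own round. It lies in $[-1,1]$. The regret of any step, pure or mixed, is at most $(2P+1)g_t$ plus the shortfalls. Hence Lemma~\ref{basic}(a) and \eqref{cost} give
\[
R_T\le P+(2P+1)G+\sum_{\text{threads}}\Big(8\sum_Iq_I\delta_jW+CL^2T^p\Big).
\]
By Lemmas~\ref{learners} and~\ref{sweepers}, $\sum_Iq_I\delta_jW=\Ot(G+T^p)$ for every thread.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{cor}]
Lemma~\ref{mainlemma} and \eqref{floor} give the bound with high probability. The exceptional event adds at most $1$ to the expectation.

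For $V>0$ and $z\ge0$, equating the two terms gives
\[
\sup_{\delta>0}\min\{T\delta,\sqrt{V\delta^{-z}T}\}=T(V/T)^{1/(2+z)}.
\]
Split $\sqrt{m_j(K+N_j)T}\le\sqrt{m_jKT}+\sqrt{m_jN_jT}$ and apply this identity to each part. Use $m_j\le m$ for (i) and $m_j=O(\delta_j^{-d'/\alpha})$ for (ii). Finally, $\Theta\le K^{1-p}T^p$ by concavity.
\end{proof}

\section{Formal treatment of Algorithm \ref{challenge}}
Fix a position within the step and an interval of $n$ steps. There are at most $T^2$ such choices. By sub-Gaussianity, with probability at least $1-2T^{-2}$ all of them satisfy
\begin{equation}\label{noise}
|\text{sum of the $n$ noise variables}|\le\sqrt{8n\log T}.
\end{equation}
On this event the noise in any running sum $D$ of level $j$ is at most $2\sqrt{8n_j\log T}\le\sqrt{Ln_j}=b_j$ in absolute value.

We split the steps into at most $3K$ intervals, called \emph{stretches}. Each mixed step is a stretch. The pure steps of a period form an interval, which we cut after the first of its steps that is followed by a replacement, if there is one. A replacement is \emph{internal} if it occurs between two steps of one stretch. Its level is that of the thread that supplied the new incumbent.

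For each $j$ fix a family $\Z_j$ of $m_j$ cells as in the definition of $m_j$. Assign to each period a \emph{target} in $\Z_j$ that contains a $\delta_j$-optimal point of its function. Pure stretches, and windows inside them, inherit the target. Let
\[
B_j=\{\text{pure steps }t:\ 8\delta_j\le g_t<16\delta_j\}.
\]
A window of level $j$ is \emph{ripe} if it lies in $B_j$ and in one stretch, and $g_t$ varies by less than $\delta_j$ on it. It is \emph{loose} if $g_t>L^3\delta_j$ at all its steps. Ripe windows are not loose.

\begin{lemma}\label{basic}
On the event \eqref{noise}, the following hold for a thread of level $j$.
\begin{enumerate}
\item[(a)] Its total shortfall in an active window is at most $4\delta_jW$.
\item[(b)] A successful window $I$ has $G(I)\ge\delta_jW/3$.
\item[(c)] An internal replacement of level $l$ lowers $g_t$ by at least $\delta_l$. In particular, $g_t$ is non-increasing on each stretch.
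\item[(d)] For a scout or a sweeper, at most $L^3+2$ successful windows that are not loose end in any one stretch.
\item[(e)] If $U$ is an interval within a stretch, the ripe windows contained in $U$ cover all but at most $10W$ steps of $B_j\cap U$.
\item[(f)] In an active ripe window whose challenge is not dropped, a trial of the target passes, and the window succeeds if any trial passes.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Before the thread's last non-idle step in a slot we have $D\ge-2b_j$. So the shortfall in the slot is at most $3b_j+1\le4b_j$.

(b) In each of the last $r$ slots $D\ge2b_j$, so the mean rewards of the thread exceed those of the incumbent by at least $b_j$ in total. The excess in step $t$ is at most $g_t$.

(c) An internal replacement is preceded by another replacement that followed a pure step of the same period. No replacement occurred within the last duel of the successful window. That duel therefore consists of pure steps of this period, all with the incumbent now being replaced. Margin $2$ implies that the new point is better by at least $\delta_l$.

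(d) At most one window ends in the stretch without lying in it. By (c), each of the other windows in question ends with $g_t\le L^3\delta_j$. Its success triggers a replacement of level at most $j$, which lowers $g_t$ by at least $\delta_j$ unless the stretch ends there.

(e) By (c), $B_j\cap U$ is an interval on which $g_t$ falls by less than $8\delta_j$. So at most seven windows inside it are not ripe. At most two more windows overlap it partly.

(f) By (c), no replacement of level at most $j$ occurs inside the window. A replacement of level $l>j$ occurs at the end of a slot of level $j$, because $n_j$ divides $n_l$. So no duel is interrupted. A duel whose point has advantage $\theta$ over the incumbent is not abandoned if $\theta\ge0$, and a completed duel has $|D-n_j\theta|\le b_j$.

The best point of the target cell is better than the incumbent. By Lemma~\ref{search}, a search of that cell therefore keeps $D\ge-2b_j$ and returns a $2\delta_j$-optimal point. This point has $\theta\ge6\delta_j$, so the trial passes. Any point that passes has $\theta\ge4\delta_j$ at that time, and hence $\theta\ge3\delta_j$ for the rest of the window. It wins all remaining duels with margin $2$.
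\end{proof}

Define the \emph{value} of a window as $u_I=\delta_jW/q_I$. For a learner it is a constant $u$ during an epoch. For a sweeper, \eqref{scales} gives $\delta_j\asymp(L/W)^{1-p}$ and $W\le CLT$. With $a_I$ the age at the start of $I$, we get
\begin{equation}\label{values}
u=\frac{3rL}{\min\{\rho,\delta_j\}}\ \text{ for a learner},\qquad u_I\asymp L^{1-p}(a_I+W)^p\ \text{ for a sweeper}.
\end{equation}
In both cases $\delta_jW\le u_I\le CLT^p$.

We use a standard martingale inequality. Let $Y_1,Y_2,\dots\in[0,b]$ be a finite adapted sequence with conditional means $\bar Y_i$. With probability at least $1-2e^{-L}$,
\begin{equation}\label{mart}
\sum Y_i\le2\sum\bar Y_i+2bL\qquad\text{and}\qquad\sum\bar Y_i\le2\sum Y_i+2bL.
\end{equation}
Indeed, by convexity $e^{(Y_i-2\bar Y_i)/b}$ and $e^{(\bar Y_i/2-Y_i)/b}$ have conditional means at most $1$, and Markov's inequality applies to their products.

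\begin{lemma}\label{sampling}
Outside an event of probability $T^{-2}$, \eqref{noise} implies the following for every thread. First,
\begin{equation}\label{cost}
\sum_{I\text{ active}}\delta_jW\le2\sum_Iq_I\delta_jW+CL^2T^p.
\end{equation}
Next, for a learner let $H$ be any epoch and $\bar u=u$. For a sweeper let $H$ be the set of all steps and $\bar u=CLT^p$. Counting only windows contained in $H$,
\begin{align}
\sum_{I\text{ successful}}u_I&\le6G(H)+2\bar uL,\label{valid}\\
\sum_{I\text{ successful and loose}}u_I&\le2G(H)/L^3+2\bar uL,\label{loose}\\
\delta_jW|\mathcal I|&\le2\sum_{I\in\mathcal I\text{ active}}u_I+2\bar uL.\label{hit}
\end{align}
Here $\mathcal I$ is the family of all ripe windows, or of those with a given target. Finally, let $Q$ be in a learner's pool. Let $D_Q$ be the number of draws it makes in the ripe windows in $H$ with target $Q$. Let $Y_Q$ be the sum of $1/\pi(Q)$ over those of these draws that return $Q$. Then
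\begin{equation}\label{draws}
D_Q\le2Y_Q+4ML.
\end{equation}
\end{lemma}
\begin{proof}
Fix a thread. It affects the incumbent, the age and the epoch only when one of its windows ends. Also, the environment is fixed in advance, and the thread has its own rounds and its own randomization. We may therefore reveal each of its windows in the following order. First comes everything that happens to the incumbent and the other threads, up to but excluding the updates after the last step. Then comes the activation coin, and then the thread's draws and rewards in their natural order.

In this filtration the coin still has probability $q_I$ and each draw still has law $\pi$. Before the coin is tossed we know $G(I)$, whether $I$ is ripe or loose, and whether it lies in the epoch with a given index.

Now apply \eqref{mart}. For \eqref{cost} use $\delta_jW\mathbf 1\{I\text{ active}\}$. For the next three bounds use $u_I\mathbf 1\{I\text{ active}\}$, whose conditional mean is $\delta_jW$. Sum it, respectively, over the windows with $G(I)\ge\delta_jW/3$, over the loose windows, and over $\mathcal I$. The first family contains all successful windows by Lemma~\ref{basic}(b). The conditional means over the first two families add up to at most $3G(H)$ and $G(H)/L^3$. For \eqref{draws} use $\mathbf 1\{\text{the draw is }Q\}/(2M\pi(Q))\in[0,1]$. There are at most $T^5$ applications in total, and $L\ge1024\log T$.
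\end{proof}

\section{Analysis of the scouts and auditors}\label{applearn}
We work on the events of \eqref{noise} and Lemma~\ref{sampling}. Fix an epoch $H$ with rate $\rho$, which is a power of two. Call a level $j$ \emph{relevant} if $\delta_j\ge\rho$ and $T\delta_j>\Phi$. By the definition of $\Phi$, relevant levels satisfy
\begin{equation}\label{relevant}
m_j(K+N_j)T\le\Phi^2.
\end{equation}
For $Q\in\Z_j$ define the \emph{excess}
\[
E_j(Q)=\delta_j\sum_U\big(|B_j\cap U\cap H|-60m_jn_j\big)_+,
\]
where $U$ runs over the pure stretches with target $Q$. Put $E_j=\sum_{Q\in\Z_j}E_j(Q)$. By $\min\{x,y\}\le\sqrt{xy}$ and the Cauchy--Schwarz inequality over the stretches,
\[
\delta_j|B_j\cap H|\le E_j+\sqrt{180\,m_jLKT}.
\]
A pure step with $g_t\ge8\rho$ lies in some $B_j$ with $\delta_j\ge\rho$. If this level is not relevant, then $\delta_j|B_j|\le\Phi$. Using \eqref{floor} for the mixed steps, we obtain
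\begin{equation}\label{decomp}
G(H)\le8\rho T+16\sum_{j\text{ relevant}}E_j+\Ot(\Phi).
\end{equation}

\begin{lemma}\label{key}
Consider a learner of relevant level $j$ and reach $r\le2m_j$. Let it have pool size $M$ and $S$ successes in $H$. If $\Z'\subset\Z_j$ lies in its pool and $|\Z'|\le r$, then
\[
\sum_{Q\in\Z'}E_j(Q)\le14uS+22uML,\qquad\text{where }u=3rL/\rho.
\]
\end{lemma}
\begin{proof}
A success multiplies the total weight by at most $1+1/M$. So at the end of the epoch every cell has $\log w(Q)\le\log M+S/M$. By Lemma~\ref{basic}(f), each draw counted in $Y_Q$ leads to a success with the cell $Q$. The law $\pi$ is constant within a window, and $\log(1+x)\ge2x/3$ on $[0,1]$. Hence $\log w(Q)\ge Y_Q/(3M)$. Together with \eqref{draws} this gives
\[
D_Q\le6S+10ML.
\]
Let $A$ be the number of active ripe windows in $H$ with target in $\Z'$. At least $A-S$ of them fail. By Lemma~\ref{basic}(f) no trial passes in those, so each makes $r$ draws. Thus
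\[
r(A-S)\le\sum_{Q\in\Z'}D_Q\le r(6S+10ML),
\]
and $A\le7S+10ML$. Since $10W\le60m_jn_j$, Lemma~\ref{basic}(e) bounds $E_j(Q)$ by $\delta_jW$ times the number of ripe windows in $H$ with target $Q$. Summing \eqref{hit} over $\Z'$ gives $\sum_{Q\in\Z'}E_j(Q)\le2uA+2uLM$.
\end{proof}

The next lemma is useful when $\rho$ is large, and the one after it when $\rho$ is small.

\begin{lemma}\label{track}
Every epoch has $G(H)\le16\rho T+\Ot\big(\Phi+\Phi^2/(\rho T)\big)$.
\end{lemma}
\begin{proof}
For a relevant $j$ take the scout with $m_j\le r<2m_j$. It has $M=N_j$ and $u\le6m_jL/\rho$. By \eqref{loose} and Lemma~\ref{basic}(d),
\[
uS\le2G(H)/L^3+2uL+3K(L^3+2)u.
\]
Lemma~\ref{key} with $\Z'=\Z_j$ and \eqref{relevant} then give
\[
E_j\le28G(H)/L^3+\Ot\big(\Phi^2/(\rho T)\big).
\]
Insert this in \eqref{decomp}. The coefficient of $G(H)$ on the right is at most $448J/L^3\le1/2$.
\end{proof}

\begin{lemma}\label{audit}
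Outside a further event of probability $T^{-2}$, every epoch has $G(H)=\Ot(\rho T+\Phi)$.
\end{lemma}
\begin{proof}
\emph{The pools are representative.} Condition on the past at the opening of an epoch, before the pools are drawn. Consider the auxiliary process in which this epoch is never closed. It agrees with the true process throughout $H$. In the auxiliary process the auditors have no effect on the incumbents or the replacement times, so these are independent of the auditors' pools.

For each possible last step of $H$, compute the excesses from the auxiliary process, and rank the cells of $\Z_j$ by excess with a fixed rule for ties. For $m'\le m_j$, the set of the $m'$ highest cells is independent of the pools. Apply \eqref{mart} to the pool membership indicators. Take a union bound over epochs, last steps, auditors and $m'$, which makes at most $T^5$ cases. Outside an event of probability $T^{-2}$, each auditor with $sm'\ge4L$ then satisfies
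\begin{equation}\label{pool}
\text{its pool contains at least $sm'/4$ of the $m'$ highest cells, and }M\le3sN_j.
\end{equation}
In particular this holds at the true last step. For a scout, \eqref{pool} holds trivially for all $m'\le m_j$.

\emph{Choice of a learner.} Fix a relevant $j$. Since $\sum_{i\le m_j}1/i\le L$, there is an $m'\le m_j$ such that each of the $m'$ highest cells has excess at least $E_j/(m'L)$. Put
\[
s^*=\max\Big\{\frac{4L}{m'},\ \rho\sqrt{\frac{T}{m'N_j}}\Big\}.
\]
Let $s$ be the least power of two with $s\ge\min\{1,s^*\}$. Then $s\le2s^*$ and $1/s\le1+1/s^*$, and either $s=1$ or $sm'\ge4L$. Let $r$ be the least power of two with $r\ge\lceil sm'/4\rceil$. As $sm'\ge1$, we have $r<2sm'\le2m_j$. So a learner with parameters $(j,r,s)$ exists and satisfies \eqref{pool}. Let $\Z'$ consist of $\lceil sm'/4\rceil$ cells of its pool that are among the $m'$ highest.

The account of this learner equals $uS$. The epoch closes as soon as an account exceeds $L^3\rho T$, so $uS\le L^3\rho T+u\le2L^3\rho T$. Lemma~\ref{key} yields
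\[
\frac{sE_j}{4L}\le28L^3\rho T+CL^2\,\frac{s^2m'N_j}{\rho}.
\]
By the choice of $s$,
\[
E_j=\Ot\Big(\frac{\rho T}s+\frac{sm'N_j}\rho\Big)=\Ot\Big(\rho T+\sqrt{m'N_jT}+\frac{N_j}\rho\Big).
\]
The middle term is at most $\Phi$ by \eqref{relevant}. The last is at most $CN_J/\delta_J\le CT^p\le C\Phi$. Now apply \eqref{decomp}.
\end{proof}

\begin{lemma}\label{learners}
On the above events $G=\Ot(\Phi)$, and every learner has $\sum_Iq_I\delta_jW=\Ot(G+T^p)$.
\end{lemma}
\begin{proof}
If an epoch $H$ ends by doubling $\rho$, then \eqref{valid} gives $L^3\rho T\le6G(H)+CL^2T^p$. Since $\rho T\ge cT^p$ and $L$ is large,
\begin{equation}\label{doubling}
G(H)\ge L^3\rho T/7.
\end{equation}
As $G(H)\le T$, there are $O(\log T)$ epochs. Moreover, the largest rate $\bar\rho$ satisfies $\bar\rho T\le C(G+T^p)$. A complete window has $q_I\delta_jW\le\bar\rho W$, and an incomplete last window contributes at most $CLT^p$. This proves the second claim.

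Comparing \eqref{doubling} with Lemma~\ref{track} shows that a doubling requires $\rho T=\Ot(\Phi+\Phi^2/(\rho T))$, that is, $\rho T=\Ot(\Phi)$. The initial rate has $\rho T\le C\Phi$ by \eqref{floor}. Hence $\bar\rho T=\Ot(\Phi)$. Summing Lemma~\ref{audit} over the epochs proves the first claim.
\end{proof}

\section{Analysis of the sweepers}
\begin{lemma}\label{sweepers}
On the events of \eqref{noise} and Lemma~\ref{sampling}, $G=\Ot(\Theta)$, and every sweeper has $\sum_Iq_I\delta_jW=\Ot(G+T^p)$.
\end{lemma}
\begin{proof}
The successes of the sweepers cut the steps into \emph{runs}. Let $\Sigma$ be the sum of the $p$-th powers of their lengths, and let $a_t$ be the age in step $t$. A run that is ended by a window $I$ has length $\ell\le a_I+W$. So, by \eqref{values},
\begin{equation}\label{run}
L^{1-p}\ell^p\le Cu_I.
\end{equation}
The last run contributes at most $T^p$ to $\Sigma$, so \eqref{valid} gives $\Sigma=\Ot(G+T^p)$. Since $p\ge1/2$, every $t\in I$ satisfies
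\[
q_I\delta_j\le CL^{1-p}\frac{W^{2p-1}}{(a_I+W)^p}\le CL^{1-p}(a_I+W)^{p-1}\le CL^{1-p}a_t^{p-1}.
\]
Now $\sum_ta_t^{p-1}\le\Sigma/p$, and an incomplete last window contributes at most $CLT^p$. This proves the second claim.

For the first claim we bound $\Sigma$ differently. The stretches satisfy $\sum_U|U|^p\le3\Theta$. By Lemma~\ref{basic}(d), each stretch meets at most $J(L^3+2)+2$ runs that are not ended by a loose window. By subadditivity of $x\mapsto x^p$, these runs contribute $\Ot(\Theta)$ to $\Sigma$. For the other runs use \eqref{run} and \eqref{loose}. This gives
\begin{equation}\label{sigma}
L^{1-p}\Sigma\le CJG/L^3+\Ot(\Theta).
\end{equation}

Consider the sweeper of level $j$. It reaches the target unless an earlier trial passes. By Lemma~\ref{basic}(f), all its active ripe windows therefore succeed. These windows start in different runs, so the sum of their $a_I^p$ is at most $\Sigma$. Each lies in a stretch, and by Lemma~\ref{basic}(d) a stretch contains at most $L^3+2$ of them. So the sum of their $W^p$ is $\Ot(\Theta)$. By \eqref{values} and \eqref{hit},
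\[
\delta_jW\cdot\#\{\text{ripe windows}\}\le CL^{1-p}\Sigma+\Ot(\Theta).
\]
By Lemma~\ref{basic}(e), the remaining steps of $B_j$ contribute to $\delta_j|B_j|$ at most
\[
\sum_U\delta_j\min\{|U|,10W\}\le\delta_j(10W)^{1-p}\sum_U|U|^p=\Ot(\Theta).
\]
Combining these bounds with \eqref{sigma},
\[
G\le K+8\delta_JT+16\sum_{j\le J}\delta_j|B_j|\le CJ^2G/L^3+\Ot(\Theta).
\]
Since $CJ^2/L^3\le1/2$, the claim follows.
\end{proof}

\section{Accuracy of the local search}\label{appsearch}
We use the standard description of the Mat\'ern space \citep[Chapter 10]{wendland}. It consists of the restrictions to $\X$ of the functions with
$\int|\hat f(\omega)|^2(1+\|\omega\|^2)^{\alpha+d/2}d\omega<\infty$.
Up to constant factors, $\|f\|_k^2$ is the least value of this integral over all extensions of $f$.

\begin{lemma}\label{search}
Let $c_0$ be small enough and let \eqref{noise} hold. Suppose that $\mathrm{Search}(Q,j)$ runs on a cell of level $j$ and that all its rewards come from one $f$ with $\|f\|_k\le1/2$. Then it needs at most $n_j$ plays, and its total regret relative to $\max_Qf$ is at most $b_j$. Unless it is abandoned, it returns $z$ with $f(z)\ge\max_Qf-\delta_j$.
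\end{lemma}
\begin{proof}
Let $h=c_0\delta_j^{1/\alpha}$ and $\beta=\lfloor\alpha\rfloor+1>\alpha$. Split an extension of $f$ of least norm at the frequency $1/h$. The Cauchy--Schwarz inequality gives
\[
\int_{\|\omega\|>1/h}|\hat f|\le Ch^\alpha,\qquad\int_{\|\omega\|\le1/h}\|\omega\|^\beta|\hat f|\le Ch^{\alpha-\beta}.
\]
So the high-frequency part is at most $Ch^\alpha$. On a cube of side $h$, the low-frequency part is within $Ch^\alpha$ of a Taylor polynomial of degree $\lfloor\alpha\rfloor$. The Lagrange functions are bounded by $1$, so interpolating $f$ at the nodes of any compact $A\subset Q$ has error at most $(1+\nu)Cc_0^\alpha\delta_j$ on $A$. Choose $c_0$ to make this at most $\delta_j/4$.

By \eqref{noise}, each node average in phase $l$ has error at most $\delta_l/(2\nu)$. Hence $|\mu_l-f|\le\delta_l$ on $A_l$ for all $l\le j+1$. By induction every $A_l$ contains a maximizer of $f$ on $Q$, and all points of $A_l$ have value within $8\delta_l$ of the maximum. The output is within $2\delta_{j+1}=\delta_j$. The number of plays is at most $\nu\lambda\sum_{l\le j+1}4^l\le n_j$. The regret is at most $8\nu\lambda\sum_{l\le j+1}2^l\le32\nu\lambda2^j=b_j$.
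\end{proof}

\section{Proof of Theorem \ref{lower}}\label{applower}
We use the bump construction of \cite{scarlett} and the testing argument of \cite{auer02}. Constants may now depend on $F$ and $\g$ as well. Take $K'\le K$ periods of length $n=\lfloor T/K'\rfloor$, and add the remaining rounds to the last one. Let $M$ be an integer with $2\le M\le2n^{2p-1}$.

The set $\X$ contains $M$ disjoint balls of radius $h=cM^{-1/d}\le1$, with centers $x_1,\dots,x_M$. Fix a smooth $\phi$ supported in the unit ball with $0\le\phi\le\phi(0)=1$. Put $\phi_a=\eta\,\phi((\cdot-x_a)/h)$, where $\eta=c_1\sqrt{M/n}$. Rescaling the Fourier integral in Appendix~\ref{appsearch} gives
\[
\|\phi_a\|_k\le C\eta h^{-\alpha}\le Cc_1M^{\frac1{2(2p-1)}}n^{-1/2}\le Cc_1.
\]
Choose $c_1\le\g/2$ so small that this is at most $F$. In each period let the reward function be $\phi_a$ for an independent uniform index $a$.

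Condition on the history before a period. Let $V_a$ count the plays in ball $a$ during the first $n$ rounds of the period. Write $\E_a$ and $\E_0$ for expectation under $\phi_a$ and under the zero function. The Kullback--Leibler divergence of the second law relative to the first is at most $\eta^2\E_0V_a/(2\g^2)$. Since $\sum_aV_a\le n$, the inequalities of Pinsker and Jensen give
\[
\frac1M\sum_a\E_aV_a\le\frac nM+\frac{n\eta}{2\g}\sqrt{\frac nM}\le\frac{3n}4.
\]
Each play outside ball $a$ costs $\eta$. So some realization of the indices has expected regret at least $K'n\eta/4=c_1K'\sqrt{Mn}/4$. It uses at most $\min\{K',M\}$ distinct functions.

The choice $K'=m$ and $M=\lfloor2n^{2p-1}\rfloor$ gives the lower bound $cm^{1-p}T^p$. The choice $K'=K$ and $M=\min\{m,\lfloor2n^{2p-1}\rfloor\}$ gives $c\min\{\sqrt{mKT},K^{1-p}T^p\}$. The larger of the two is at least half their sum, which proves the theorem. \qed

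\end{document}
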